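# A deterministic sparse FFT for real positive vectors in few rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a deterministic sparse FFT for real positive vectors that takes its samples in $r$ rounds. It recovers each of the $N$ Fourier coefficients to within a fraction $1/R$ of their sum, using $R^{2^r/(2^r-1)}(\log N)^{O(r)}$ samples and operations, and it is stable to low-level noise. Two rounds thus cost about $R^{4/3}$, whereas order $R^2$ is necessary with one round or without positivity. For every $r$, the exponent is optimal among algorithms that sample complete equispaced grids.

## 1 Introduction

The Fast Fourier Transform (FFT) computes all $N$ Fourier coefficients of a signal in $O(N\log N)$ operations [2]. When only about $R\ll N$ coefficients are significant, sparse FFT algorithms find them from far fewer samples. These algorithms are either randomized or deterministic, and either adaptive or non-adaptive.

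Randomized algorithms achieve a cost nearly linear in $R$ [8]. For nonnegative spectra, Letourneau, Langston, Meister and Lethin [12] gave a randomized, non-adaptive algorithm based on the fact that positive coefficients cannot cancel under aliasing or positive filtering.

The deterministic algorithms of Iwen [10], Merhi et al. [14], and Li and Nakos [13] have a cost quadratic in $R$. If every coefficient must be accurate, this is unavoidable for signed spectra [6, 13]. Adaptive deterministic algorithms do better on average [11], or when a nonnegative vector is supported in a short interval [16].

In this work we ask how much adaptivity is needed before positivity can replace randomness. The natural measure is the number of *rounds*, that is, of batches of samples. With one round, the quadratic bound persists for positive spectra. We show that $r$ rounds give the exponent
$$\gamma_r=\frac{2^r}{2^r-1}=2,\ \frac43,\ \frac87,\ \frac{16}{15},\ \dots$$
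To our knowledge, no subquadratic deterministic bound with a bounded number of rounds was known for this problem.

We also show that $\gamma_r$ is optimal for algorithms that sample complete grids $\{t/M\}$, as do [10] and the value-recovery step of [12]. For arbitrary sample points and $r\ge2$, we do not prove a matching lower bound.

| Reference | Samples | Time | Rounds | Spectrum | Type |
|---|---|---|---|---|---|
| [12] | $\tilde O(R\log R\log N)$ | $\tilde O(R\log^2R\log N)$ | 1 | positive, sparse | randomized |
| [10] | $O(R^2\log^4N)$ | same | 1 | complex | deterministic |
| [13] | $O(R^2\log^2N)$ | $O(R^2\log^3N)$ | 1 | complex | deterministic |
| This paper | $R^{4/3}(\log N)^{O(1)}$ | same | 2 | positive | deterministic |
| This paper | $R^{\gamma_r}(\log N)^{O(r)}$ | same | $r$ | positive | deterministic |

*Table 1. Sparse FFT algorithms. The errors in [10, 13] are relative to the tail of the spectrum, and ours to its total mass. Appendix B obtains the tail guarantee with our sample bound and one more round.*

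Our method borrows several tools. Bounding aliased mass by averaging over primes goes back to [7, 10], and dyadic search in a positive vector to [3, 12]. Chan and Lewenstein [1] build a good modulus greedily as a product of small primes. A close algorithmic relative is the deterministic approximation of popular sums by Fischer, Jin and Xu [4], in which the positive vector is the convolution of two given sets. Our division of the budget between rounds is that of parallel maximum finding [17]. Novak [15] showed that adaptivity can help on nonsymmetric convex classes, and Indyk, Price and Woodruff [9] studied rounds in randomized sparse recovery.

Section 2 states the problem and the results. Section 3 describes the algorithm in one dimension, Section 4 gives the lower bounds, and Section 5 treats several dimensions. Proofs are collected in Appendix A.

## 2 Statement of the problem and preliminaries

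Write $e(t)=e^{2\pi it}$ and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. The symbol $\log$ denotes the logarithm in base 2, and all implied constants are absolute. We consider
$$f(x)=\sum_{j=0}^{N-1}\hat f_j\,e(-jx),\qquad \hat f_j\ge0,\qquad \|\hat f\|_1\le1 .$$
The last condition is a normalization, since $\|\hat f\|_1=f(0)$. Given $4\le R\le N$, the problem is to compute a vector $g$ such that
$$\|g-\hat f\|_\infty\le 1/R. \tag{1}$$
No sparsity is assumed. If $\hat f$ has mass 1 and $R_0$ nonzeros whose ratios are at most $\Delta$, as in [12], then $R=3R_0\Delta$ determines the support exactly.

**Definition 1.** An *$r$-round algorithm* requests $r$ successive finite sets of samples of $f$. Each set is a deterministic function of the values received in earlier rounds.

**Definition 2.** An *aliasing algorithm* requests only complete grids $\{t/M:0\le t<M\}$, of any sizes $M$. Its *cost* is the worst-case sum of these sizes. Its computation is unrestricted.

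**Theorem 1.** *For every $r\ge1$, there is an $r$-round algorithm that achieves (1) with an $O(R)$-sparse output, using*
$$R^{\gamma_r}(\log N)^{O(r)}$$
*samples and arithmetic operations. It reads $f$ only at the DFT nodes $t/N$, and it tolerates an arbitrary error of size $c\,3^{-r}/R$ in each sample, where $c>0$ is absolute. There is also an $r$-round aliasing algorithm that achieves (1) with cost $R^{\gamma_r}(\log N)^{O(r)}$.*

**Theorem 2.** *If $N\ge R^6$, every $r$-round aliasing algorithm that achieves (1), even from exact samples, has cost at least*
$$R^{\gamma_r}(\log R)^{-O(r)}.$$

In particular, $r=\lceil\log(1+\log R)\rceil$ rounds bring the cost down to $R(\log N)^{O(\log\log R)}$. For fixed $\delta>0$, an aliasing algorithm with at most $(1-\delta)\log\log R$ rounds costs at least $R\cdot2^{(1-o(1))(\log R)^\delta}$.

## 3 An $r$-round sparse FFT in 1D

We begin with the example $r=2$, ignoring logarithms. The first round aliases $\hat f$ modulo every prime up to $R^{2/3}$, which costs $R^{4/3}$ samples. For any frequency $a$, half of these primes put only about $R^{-2/3}$ of foreign mass in the bin of $a$.

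We do not know $\hat f_a$, but it contributes equally to all of these bins. By positivity, the lightest bins are therefore the cleanest. A few primes suffice to give every frequency a clean bin, and the others are discarded.

The second round multiplies each retained prime by every prime up to $R^{1/3}$. This gives $R^{1/3}$ grids of size $R$, so the cost is again $R^{4/3}$. The foreign mass falls to $R^{-2/3}R^{-1/3}=1/R$.

To avoid inspecting all $N$ frequencies, we apply this idea to intervals. Until Section 3.4, we allow samples at any point and pad $N$ to a power of two, $N=2^n$. We may assume $r\le n$, because $R^{\gamma_n}\le2R$.

### 3.1 Cells and filters

The *cell* of level $\ell\in\{0,\dots,n\}$ and index $v$ is $I=\{v2^\ell,\dots,(v+1)2^\ell-1\}\subseteq[0,N)$. Put $o_\ell=(1-2^{-\ell})/2$, and for every $v'\in\mathbb Z$ let
$$w_{\ell,v'}(j)=\operatorname{sinc}^2\!\big(j/2^\ell-o_\ell-v'\big).$$
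The function $w_I=w_{\ell,v}$ is a smoothed indicator of $I$. Its aliased version modulo a prime $P$ is
$$\Psi_{I,P}=\sum_{v'\equiv v\ (\mathrm{mod}\ P)}w_{\ell,v'} .$$
For a singleton $I=\{a\}$, the function $w_I$ is exactly the indicator of $a$, and $\Psi_{I,P}$ is the indicator of $j\equiv a\pmod P$.

We use the following terms.

- A *filter* is a product $G=\Psi_{I_1,P_1}\cdots\Psi_{I_i,P_i}$. Its *mass* is $\langle\hat f,G\rangle=\sum_j\hat f_jG(j)$.
- Its *pattern* is the list $\pi=((\ell_1,P_1),\dots,(\ell_i,P_i))$ of its levels and primes.
- Its *leak* at a cell $I$ is $\sum_{j\ne a}\hat f_jG(j)$ if $I=\{a\}$, and its whole mass if $I$ is not a singleton.

A pattern determines the sample set
$$X(\pi)=\Big\{\sum_{t=1}^i\frac{s_t}{2^{\ell_t}P_t}\ :\ s_t\in\mathbb Z,\ |s_t|<P_t\Big\}.$$

**Lemma 1.**

1. *We have $0\le\Psi_{I,P}\le1$ everywhere, and $\Psi_{I,P}\ge1/3$ on $I$.*
2. *The masses of all filters of pattern $\pi$ are obtained from the samples on $X(\pi)$ by one FFT of size $P_1\times\dots\times P_i$. Sample errors of size at most $\eta$ change each mass by at most $\eta$.*
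3. *For any set $\mathcal P$ of $Q$ primes, any cell $I$ and any $0\le j<N$,*
$$\frac1Q\sum_{P\in\mathcal P}\Psi_{I,P}(j)\le w_I(j)+\frac{n+4}{Q}.$$

### 3.2 Finding the support

The algorithm maintains a partition of $[0,N)$ into cells, each carrying a filter with small leak. Round $i$ divides the bound on the leak by a factor $B_i$. Set
$$K=4\cdot3^rR,\qquad B_i=K^{\gamma_r/2^i},\qquad \varepsilon_i=\frac1{B_1\cdots B_i},\qquad Q_i=2\lceil5(n+4)B_i\rceil,$$
and let $\mathcal P_i$ consist of the first $Q_i$ primes. Then $\varepsilon_0=1$, $\varepsilon_r=1/K$, and
$$B_1\cdots B_{i-1}B_i^2=K^{\gamma_r}\qquad(1\le i\le r). \tag{2}$$
Identity (2) balances the costs of the rounds.

> **Algorithm 1: SFFT$(R,N,r)$**
>
> 1. Start with the single cell $[0,N)$, carrying the empty filter $G=1$.
> 2. For $i=1,\dots,r$:
>    - Extend every pattern in use by every pair $(\ell,P)$ with $0\le\ell\le n$ and $P\in\mathcal P_i$.
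>    - Request the sample sets of all these patterns in one round, and compute the masses of their filters, keeping real parts.
>    - Call REFINE$(i)$.
> 3. For each singleton cell $\{a\}$ with filter $G$, let $g_a$ be the computed mass of $G$ divided by $G(a)$.
> 4. Output the entries with $g_a\ge2/(3R)$. All other entries are zero.

> **Algorithm 2: REFINE$(i)$**
>
> 1. For a cell $J$ contained in a cell of the incoming partition with filter $G$, let $b_P(J)$ denote the computed mass of $G\Psi_{J,P}$.
> 2. While the partition has a non-singleton cell $J$ for which the mean of $b_P(J)$ over $\mathcal P_i$ exceeds $3\varepsilon_i/10$, replace $J$ by its two halves.
> 3. Let each resulting cell $J$ *approve* the $Q_i/2$ primes with the smallest $b_P(J)$.
> 4. While some cells have no new filter, choose a prime $P$ approved by at least half of them. Give each such approving cell $J$ the new filter $G\Psi_{J,P}$.

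Ties are broken in favor of smaller primes. The prime in step 4 exists by averaging.

**Proposition 1.** *Suppose that each sample has error at most $\varepsilon_r/10$. After round $i$:*

1. *the filter of each cell is at least $3^{-i}$ on that cell, and its leak there is at most $\varepsilon_i$;*
2. *at most $(n+1)^{2i}$ patterns are in use;*
3. *at most $10n/\varepsilon_i$ cells have been split in that round.*

### 3.3 Recovering the values

By Proposition 1, a final cell that is not a singleton contains no large coefficient. For a singleton $\{a\}$, the mass of its filter is $\hat f_aG(a)$ plus a small leak. The values therefore require no further round.

**Proposition 2.** *With sample errors at most $1/(40\cdot3^rR)$, Algorithm 1 achieves (1) with at most $3R$ nonzero entries. It uses $R^{\gamma_r}n^{O(r)}$ samples and operations.*

*If it is started from the partition into singletons and uses only the level $\ell=0$, it becomes an aliasing algorithm with the same guarantee and cost $R^{\gamma_r}n^{O(r)}$.*

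The aliasing variant inspects every frequency, so its running time is not sublinear in $N$. Its role is to show that the exponent in Theorem 2 is attained within that model.

### 3.4 Stability to low-level noise and samples at the DFT nodes

Proposition 2 already allows adversarial noise. This tolerance also removes the need for samples between the DFT nodes. In [14], such samples are simulated by Gaussian convolution. Here linear interpolation is enough, since it preserves the positivity of the spectrum.

**Proposition 3.** *For every $N$, (1) can be achieved in $r$ rounds from the values $f(t/N)$ alone, with sample errors up to $1/(240\cdot3^rR)$. The output has at most $9R$ nonzero entries, and the algorithm uses $R^{\gamma_r}(\log N)^{O(r)}$ samples and operations.*

Propositions 2 and 3 prove Theorem 1.

## 4 Lower bounds

### 4.1 Positivity and adaptivity are both needed

The following is a form of the known quadratic bound [6, 13]. It holds for arbitrary sample points, and we include a proof for completeness.

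**Proposition 4.** *Achieving (1) in one round requires $\Omega(\min\{R^2,N\})$ samples. The same holds for any number of rounds if $\hat f$ may have negative entries.*

### 4.2 The cost of $r$ rounds of aliasing

On the grid of size $M$, a spike at frequency $0$ looks like mass spread over the nonzero multiples of $M$. An adversary therefore keeps a reserve of such mass for every size that has been requested. When the algorithm later requests a multiple of $M$, part of this reserve is moved to the new size.

A budget $m$ buys only $O(\sqrt{m/M})$ distinct multiples of $M$. With one round left, a reserve of about $(m/M)^{1/2}$ times the height of the spike is enough. Each additional round replaces the exponent $a$ by $(1+a)/2$. The proof makes this recursion exact and accounts for overlaps between grids by Möbius inversion.

**Proposition 5.** *Consider an $r$-round aliasing algorithm of cost at most $m$, where $m^3<N$. Put $m'=m(1+\ln m)$. There are two nonnegative spectra of mass $1$ that give the algorithm identical samples and whose entries at $0$ differ by*
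$$(m')^{-(1-2^{-r})}(1+\ln m')^{-9r}.$$

*Proof of Theorem 2.* Let $m$ be the cost. If $m\ge R^2$, there is nothing to prove. Otherwise $m^3<N$. By (1), the difference in Proposition 5 is at most $2/R$. Hence
$$m'\ge\Big(\frac R{2(1+\ln m')^{9r}}\Big)^{\gamma_r}.$$
Since $m<R^2$, both $1+\ln m$ and $1+\ln m'$ are $O(\log R)$, and the theorem follows. ∎

## 5 The multidimensional case

Let $f$ have a nonnegative spectrum in $\{0,\dots,N_0-1\}^d$, and put $N=N_0^d$. Following [12], suppose that $f$ can be evaluated anywhere on the torus, and let $z=(1,N_0,\dots,N_0^{d-1})$. The function $x\mapsto f(xz)$ has the same coefficients as $f$, placed at the distinct frequencies $j\cdot z\in[0,N)$.

Theorem 1 therefore applies, with $O(d)$ extra operations to form each sample point or decode each output frequency. The grids of the aliasing variant become rank-1 lattices.

Conversely, suppose that $N_0\ge R^6$ and that an algorithm samples finite subgroups of the torus, of any rank, at a cost equal to their total size. Restrict it to spectra on the first coordinate axis. The first coordinates of a subgroup form a complete grid whose size divides the order of the subgroup. Theorem 2 then applies. Thus $\gamma_r$ is also the optimal exponent for $r$ rounds of unshifted lattice sampling.

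## 6 Conclusion

For positive spectra, $r$ rounds of deterministic sampling recover every coefficient to accuracy $1/R$ at cost $R^{2^r/(2^r-1)}(\log N)^{O(r)}$, in both samples and time. The second round already breaks the quadratic bound. For aliasing algorithms the exponent is exact for every $r$. It remains open whether arbitrary sample points can improve it, even for $r=2$.

## Appendix A. Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** The Fourier transform of $\operatorname{sinc}^2$ is $\max\{0,1-|\xi|\}$. For every integer $P\ge1$, Poisson summation gives
$$\sum_{k\in\mathbb Z}\operatorname{sinc}^2(u-kP)=\sum_{|s|<P}\frac1P\Big(1-\frac{|s|}P\Big)e(-su/P). \tag{3}$$
The coefficients on the right are nonnegative and sum to $1$. Taking $P=1$ gives
$$\sum_{v'\in\mathbb Z}w_{\ell,v'}(j)=1. \tag{4}$$

*Part 1.* By (4), $0\le\Psi_{I,P}\le1$. For $j\in I$, the argument of $\operatorname{sinc}$ in $w_I(j)$ has modulus less than $1/2$. Hence $\Psi_{I,P}(j)\ge4/\pi^2>1/3$.

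*Part 2.* If $I_t$ has index $v_t$, then (3) gives
$$\langle\hat f,G\rangle=\sum_{|s_1|<P_1,\dots,|s_i|<P_i}f\Big(\sum_t\frac{s_t}{2^{\ell_t}P_t}\Big)\prod_t\frac1{P_t}\Big(1-\frac{|s_t|}{P_t}\Big)e\Big(\frac{s_t(v_t+o_{\ell_t})}{P_t}\Big).$$
After the terms are grouped by $s_t\bmod P_t$, this is a DFT in the variables $v_t\bmod P_t$. The moduli of the weights sum to $1$, which gives the error bound.

*Part 3.* Let $I$ have level $\ell$ and index $v$. A nonzero integer $k$ has at most $\log|k|$ prime divisors, so
$$\frac1Q\sum_{P\in\mathcal P}\Psi_{I,P}(j)\le w_I(j)+\frac1Q\sum_{v'\ne v}w_{\ell,v'}(j)\log|v'-v|.$$
Let $v_0$ be the index of the level-$\ell$ cell containing $j$, and write $v'=v_0+k$. Then $|v'-v|\le N(1+|k|)$. For $k\neq0$ we also have $w_{\ell,v'}(j)\le4/(\pi k)^2$. By (4) and the inequality $\ln(1+k)\le\sqrt k$, the last sum is at most
$$n+\frac{8}{\pi^2\ln2}\sum_{k\ge1}k^{-3/2}<n+4.\qquad∎$$

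**Proof of Proposition 1.** We use induction on $i$. At $i=0$ there is one pattern, and every leak is at most $\|\hat f\|_1\le1$.

Let $i\ge1$ and $\delta=\varepsilon_i/10$. Every computed mass has error at most $\delta$, and the choice of $Q_i$ gives
$$\frac{n+4}{Q_i}\,\varepsilon_{i-1}\le\delta. \tag{5}$$
Consider a cell $J$ examined in round $i$. Let $I\supseteq J$ be the incoming cell and $G$ its filter.

*Number of splits.* If $J$ is split, then $I$ is not a singleton, so $\langle\hat f,G\rangle\le\varepsilon_{i-1}$. The computed mean exceeds $3\delta$. By Lemma 1(3), (5) and $G\le1$,
$$2\delta<\frac1{Q_i}\sum_{P\in\mathcal P_i}\langle\hat f,G\Psi_{J,P}\rangle\le\langle\hat f,w_J\rangle+\delta .$$
By (4), at most $1/\delta$ cells of any one level satisfy $\langle\hat f,w_J\rangle>\delta$. Summing over the levels $1,\dots,n$ proves part 3.

*Leak.* Let $J$ belong to the new partition, and let $\lambda_P\ge0$ be the leak of $G\Psi_{J,P}$ at $J$. The true mass of this filter is $\beta+\lambda_P$, where $\beta=\hat f_aG(a)$ if $J=\{a\}$ and $\beta=0$ otherwise. In both cases $\beta$ does not depend on $P$.

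The mean of $\lambda_P$ is at most $4\delta$. If $J$ is not a singleton, this holds because $J$ was not split. If $J=\{a\}$, then $\sum_{j\ne a}\hat f_jG(j)\le\varepsilon_{i-1}$, whether or not $I$ is a singleton. Since $w_J$ vanishes off $a$, Lemma 1(3) and (5) then bound the mean by $\delta$.

By Markov's inequality, at least $Q_i/2$ primes have $\lambda_P\le8\delta$, and for these $b_P(J)\le\beta+9\delta$. Every approved prime therefore has $b_P(J)\le\beta+9\delta$, and so $\lambda_P\le10\delta=\varepsilon_i$. By Lemma 1(1), the new filter is at least $3^{-i}$ on $J$. This proves part 1.

*Number of patterns.* There are at most $2^n$ cells, and each prime chosen in step 4 serves at least half of those remaining. At most $n+1$ primes are therefore chosen. A new pattern consists of an old pattern, one of $n+1$ levels, and one of these primes. This proves part 2. ∎

**Proof of Proposition 2.** The allowed sample error equals $\varepsilon_r/10$, so Proposition 1 applies.

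*Accuracy.* If $j$ lies in a final cell that is not a singleton, then $\hat f_j\le3^r\varepsilon_r=1/(4R)$. For a singleton $\{a\}$, step 3 gives
$$|g_a-\hat f_a|\le3^r\cdot\tfrac{11}{10}\,\varepsilon_r<\frac1{3R}.$$
An entry discarded in step 4 thus has $\hat f_a<1/R$, and a retained entry has $\hat f_a>1/(3R)$. This proves (1) and the sparsity bound.

*Samples.* The $Q$th prime is $O(Q\log Q)$, and $\log Q_i=O(n)$. Hence every prime of $\mathcal P_i$ is at most $B_in^{O(1)}$. Round $i$ samples at most $(n+1)^{2i-1}Q_i$ patterns, each with at most $\prod_{t\le i}2P_t$ points. By (2), the total is at most
$$n^{O(r)}B_1\cdots B_{i-1}B_i^2=n^{O(r)}K^{\gamma_r}=n^{O(r)}R^{\gamma_r}.$$

*Time.* Listing the primes and performing the FFTs obey the same bound. By Proposition 1(3), round $i$ examines at most $1+20ni/\varepsilon_i$ cells. Table lookups, sorting and the greedy choice cost $Q_in^{O(1)}$ operations per cell. Finally, $Q_i/\varepsilon_i=O(nK^{\gamma_r})$ by (2).

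*Aliasing variant.* The proof of Proposition 1 is valid for any initial partition into cells. For the partition into singletons, only level $0$ occurs. Then $X(\pi)$ lies, modulo 1, in the complete grid of size $P_1\cdots P_i$. Requesting these grids costs no more than the sample count above. ∎

**Proof of Proposition 3.** Let $F$ be the periodic piecewise linear interpolant of the values $f(t/N)$. A value of $F$ is a convex combination of two samples of $f$. The hat function has Fourier transform $\operatorname{sinc}^2$, so
$$F(x)=\sum_{j\in\mathbb Z}\hat f_{j\bmod N}\operatorname{sinc}^2(j/N)\,e(-jx).$$
These coefficients are nonnegative, and by (3) with $P=1$ they sum to $\|\hat f\|_1$. For an integer $A\ge1$, those with $|j|\ge AN$ sum to at most
$$\frac2{\pi^2}\sum_{k\ge A}k^{-2}\le\frac1A .$$

Take $A=\lceil240\cdot3^rR\rceil$. Then $e(-ANx)F(x)$ is uniformly within $1/A$ of a polynomial whose spectrum is nonnegative, has mass at most $1$, and lies in $[0,2AN)$. Including the sample errors, we can evaluate this polynomial to within $1/(120\cdot3^rR)$.

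Apply Proposition 2 to it with accuracy parameter $3R$, and undo the shift by $AN$. For $-N/2<j\le N/2$, divide the estimate at $j$ by $\operatorname{sinc}^2(j/N)\ge1/3$. The result estimates $\hat f_{j\bmod N}$ to within $1/R$. As before we may assume $r=O(\log N)$, so $\log(2AN)=O(\log N)$ and the cost bound is unchanged. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 4.** Fix $m\le N/4$ sample points. They define at most $2m$ real linear forms on $\mathbb R^N$. Let $\Pi$ be the orthogonal projection onto their span. Some standard basis vector $\mathbf e_j$ satisfies $\|\Pi\mathbf e_j\|_2^2=\Pi_{jj}\le2m/N$. Put
$$y=\frac{\mathbf e_j-\Pi\mathbf e_j}{1+\sqrt{2m}}.$$
This vector has zero samples, $\|y\|_1\le1$, and $y_j\ge1/(2+2\sqrt{2m})$.

A one-round algorithm cannot distinguish the positive and negative parts of $y$, both of which are admissible spectra. For an adaptive algorithm on signed spectra, use the points it requests on the zero input. It then cannot distinguish $y$ from $0$. In both cases (1) forces $y_j\le2/R$, which gives $m=\Omega(R^2)$. ∎

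For Proposition 5, let $\mu$ be the Möbius function. Let $d_s(k)$ count the ordered factorizations of $k$ into $s$ factors.

Let $U_1,\dots,U_m$ be independent, with $U_q$ uniform on $\{0,\dots,q-1\}$, and put $Y=1+U_1+\dots+U_m$. For $0\le M\le m$, let $u_M$ be the distribution of $MY$, viewed as a spectrum. Thus $u_0$ is the unit spike at $0$. For $M\ge1$, the spectrum $u_M$ is supported in $[1,m^3]$.

Call two real spectra *$D$-equivalent* if their samples agree at every rational whose reduced denominator lies in $D$.

**Lemma 2.** *Let $D\subseteq\{1,\dots,m\}$ be closed under taking divisors. For $0\le M\le m$ and $M'\in D$, put*
$$\kappa_D(M,M')=\sum_{k:\ kM'\in D,\ kM'\mid M}\mu(k).$$
*Then $u_M$ is $D$-equivalent to $\sum_{M'\in D}\kappa_D(M,M')u_{M'}$. For $M\ge1$, the coefficient $\kappa_D(M,M')$ vanishes unless $M'\mid M$, and in that case its modulus is at most $d_2(M/M')$. Moreover,*
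$$|\kappa_D(0,M')|\le\#\{L\in D:M'\mid L\}.$$

*Proof.* At a reduced fraction $t/q$ with $q\le m$, the sample of $u_M$ is $\mathbb E\,e(-tMY/q)$. It equals $1$ if $q\mid M$. Otherwise $tM/q$ has a reduced denominator $q'$ with $1<q'\le m$, and the factor coming from $U_{q'}$ vanishes. The sample is therefore $\mathbf 1[q\mid M]$.

For $q\in D$, substituting $L=kM'$ shows that the sample of the stated combination is
$$\sum_{L\in D,\ L\mid M}\ \ \sum_{M':\ q\mid M'\mid L}\mu(L/M')=\sum_{L\in D,\ L\mid M}\mathbf 1[L=q]=\mathbf 1[q\mid M].$$
The bounds on $\kappa_D$ follow by counting terms. ∎

**Lemma 3.** *Let $0\le a<1$ and $X\ge1$. If $\mathcal K$ is a set of positive integers whose sum is at most $X$, then*
$$\sum_{k\in\mathcal K}d_3(k)\,(X/k)^a\le X^{(1+a)/2}(1+\ln X)^9 .$$

*Proof.* By Hölder's inequality,
$$\sum_{k\in\mathcal K}\frac{d_3(k)}{k^a}\le\Big(\sum_{k\in\mathcal K}k\Big)^{\frac{1-a}2}\Big(\sum_{k\le X}\frac{d_3(k)^{2/(1+a)}}k\Big)^{\frac{1+a}2}.$$
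Any two factorizations of $k$ into three factors are the row and column products of some $3\times3$ array of positive integers. Hence $d_3(k)^2\le d_9(k)$. The last sum is thus at most
$$\sum_{k\le X}\frac{d_9(k)}k\le\Big(\sum_{k\le X}\frac1k\Big)^9\le(1+\ln X)^9.$$
Multiplying by $X^a$ gives the claim. ∎

**Proof of Proposition 5.** For $0\le i\le r$, put
$$\Lambda=(1+\ln m')^9,\qquad a_i=1-2^{i-r},\qquad t_i=\Lambda^{-i}(m')^{-a_0}.$$
Then $a_r=0$ and $a_{i-1}=(1+a_i)/2$.

We answer the requests round by round. Let $D_i$ consist of $1$ and all divisors of the grid sizes requested in the first $i$ rounds. Define the reserve at $M\ge1$ by
$$h_i(M)=t_i\sum_{L\in D_i,\ M\mid L}(m'/L)^{a_i}.$$
It vanishes outside $D_i$. We construct spectra $x_i=\sum_{M\in D_i}c_i(M)u_M$ such that

- (a) $c_i(M)\ge h_i(M)$ for all $M\in D_i$;
- (b) $x_i$ is $D_{i-1}$-equivalent to $x_{i-1}$ when $i\ge1$.

Round $i$ is answered with the samples of $x_i$. By (b), this spectrum also reproduces all earlier answers. Since $1\in D_{i-1}$, it has the same mass as $x_{i-1}$.

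Start with $D_0=\{1\}$ and $x_0=u_1$. Property (a) holds because $h_0(1)=1$.

*Inductive step.* Suppose that $x_{i-1}$ has been constructed. The requests of the first $i$ rounds are those that the algorithm makes on the admissible input $x_{i-1}$, so their sizes sum to at most $m$. The divisors of $M$ sum to at most $M(1+\ln M)$. Hence
$$\sum_{L\in D_i}L\le m'. \tag{6}$$
Define
$$x_i=x_{i-1}+\sum_{M\in D_i}h_i(M)\Big(u_M-\sum_{M'\in D_{i-1}}\kappa_{D_{i-1}}(M,M')\,u_{M'}\Big),$$
and let $c_i$ be the coefficients obtained by collecting terms. Lemma 2 gives (b).

For (a), it suffices to show that the amount subtracted at each $M'\in D_{i-1}$ is at most $c_{i-1}(M')$. Put $X=m'/M'$ and $\mathcal K=\{k:kM'\in D_i\}$. By (6), the elements of $\mathcal K$ sum to at most $X$. Lemmas 2 and 3 give
$$
\begin{aligned}
\sum_{M\in D_i}h_i(M)\,|\kappa_{D_{i-1}}(M,M')|
&\le t_i\sum_{L\in D_i,\ M'\mid L}(m'/L)^{a_i}\sum_{M:\ M'\mid M\mid L}d_2(M/M')\\
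&=t_i\sum_{k\in\mathcal K}d_3(k)\,(X/k)^{a_i}\\
&\le t_i\Lambda X^{a_{i-1}}=t_{i-1}(m'/M')^{a_{i-1}}.
\end{aligned}
$$
The last expression is the term $L=M'$ of $h_{i-1}(M')$, so it is at most $c_{i-1}(M')$. This proves (a).

*The two spectra.* After round $r$, put
$$x'=x_r+t_r\Big(u_0-\sum_{M\in D_r}\kappa_{D_r}(0,M)\,u_M\Big).$$
Since $a_r=0$, Lemma 2 gives $t_r|\kappa_{D_r}(0,M)|\le h_r(M)\le c_r(M)$. Thus $x'$ is nonnegative.

By the same lemma, $x'$ is $D_r$-equivalent to $x_r$. It therefore has mass $1$ and produces the same answers in every round. The entries of $x_r$ and $x'$ at frequency $0$ are $0$ and $t_r$, respectively. ∎

## Appendix B. Generalization to errors relative to the tail

Let $\sigma_R$ be the $\ell_1$-norm of $\hat f$ after its $R$ largest entries are removed. One more round gives the guarantee of [13], with no assumption on the dynamic range. This result concerns samples only, and its first sample set is not explicit.

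**Proposition 6.** *There is an $(r+1)$-round algorithm that uses $R^{\gamma_r}(\log N)^{O(r)}$ exact samples and achieves $\|g-\hat f\|_\infty\le\sigma_R/R$ for every nonnegative $\hat f$.*

*Proof.* Put $n=\lceil\log N\rceil$. We use the following standard result [5, Chapters 6 and 12]. There is a fixed set of $R(\log N)^{O(1)}$ DFT nodes from which $\ell_1$-minimization returns, for every $\hat f$, a vector $y$ with $\|y-\hat f\|_1\le C\sigma_R$.

Sample this set in the first round, and let $S$ index the $R$ entries of $y$ of largest modulus. The mass of $\hat f$ outside $S$ is at most $\sigma_R+2\|y-\hat f\|_1\le(2C+1)\sigma_R$.

For each $a\in S$, at least half of the first $2Rn$ primes $q$ separate $a$ from the rest of $S$ modulo $q$. A greedy choice gives at most $1+\log R$ primes, with one separating prime assigned to each $a$. In the second round, request the grids of size $qP$, where $q$ is a chosen prime and $P$ is one of the first $2n$ primes. This takes $R(\log N)^{O(1)}$ samples.

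Fix $a\in S$ with its prime $q$. Let $b=\hat f_a+\lambda_a$ be the mass of its class modulo $q$. Let $b'$ be the mean over $P$ of the mass of its class modulo $qP$. At most $n$ primes divide a nonzero difference $j-a$, so
$$\hat f_a\le b'\le\hat f_a+\lambda_a/2.$$
Thus $p_a=\max\{0,2b'-b\}$ satisfies $\hat f_a-\lambda_a\le p_a\le\hat f_a$. Set $p=0$ outside $S$.

The classes assigned to the same $q$ are disjoint, and each meets $S$ in one point. It follows that $\hat f-p$ is nonnegative and has mass
$$\rho\le(2+\log R)(2C+1)\sigma_R .$$
We know $\rho=f(0)-\|p\|_1$. If $\rho=0$, output $p$.

Otherwise, apply Algorithm 1 to $(\hat f-p)/\rho$ with accuracy parameter $R'=(2+\log R)(2C+1)R$, multiply the result by $\rho$, and add $p$. The error is at most $\rho/R'\le\sigma_R/R$. (If $R'>N$, read all $N$ DFT nodes instead.)

The first sample set of Algorithm 1 does not depend on the data, so it can be requested in our second round. The total is $r+1$ rounds. ∎
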